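# Nested annealing without feedback: when different temperatures beat simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested annealing gives each region of a small-separable cost function its own temperature and clock. We ask what this gains when the temperatures and clocks are set in advance, so that nothing inspects the configuration. We consider Metropolis updates from a uniformly random start, on bounded-degree cost functions with bounded integer clauses and an $O(n^\sigma)$ separator tree. In the worst case over this class, different temperatures and clocks improve the exponent of simulated annealing for additive error $n^\delta$ if and only if $\delta<1/(2-\sigma)$. For exact optimization at bounded cutwidth, the best time is $2^{\Theta(\sqrt n)}$, against $2^{\Theta(n)}$ for simulated annealing. For $0<\sigma<1$ it lies between $2^{\Omega(n^{1/(2-\sigma)})}$ and $2^{O(n^{(1+\sigma)/2})}$, so time $2^{O(n^\sigma)}$ is impossible without feedback. These lower bounds hold for every preset update order and temperature assignment, even one designed for the given cost function.

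## 1. Introduction

### 1.1. Simulated annealing and nested annealing

Simulated annealing (SA) [8] applies Metropolis steps to randomly chosen parameters while a common temperature is lowered. Rajasekaran and Reif [13] proposed nested annealing (NA) for cost functions whose graphs have separators of size $s(n)$. In NA the nodes of a separator tree become zones, each with its own temperature and its own time between moves. They give a time bound of $2^{O(s(n))}$.

Two mechanisms are combined here. One is thermal: zones differ in temperature and speed. The other is feedback: the procedure evaluates costs and recognizes that a subproblem is finished. Divide and conquer with stored costs takes time $2^{O(s(n))}$ and needs no temperature. But [13] also proposes NA for physical systems, on which no recursion can be imposed, and there only the thermal mechanism is available.

This suggests our question. *How much can be gained from the temperatures and clocks alone?*

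### 1.2. Some definitions and notations

A cost function $C:\{0,1\}^n\to\mathbb Z$ is a sum of *clauses*. Its graph $G_C$ joins each clause to the parameters on which it depends. Fix a sufficiently large constant $\kappa$. Throughout, $G_C$ has degree at most $\kappa$, and clauses take integer values in $[-\kappa,\kappa]$.

For $0<\sigma<1$, the class $\mathcal C_\sigma$ consists of the functions for which $G_C$ has a *separator tree* as in [13, Section 3]. That is, a graph with $N>\kappa$ nodes splits into $V_1,S,V_2$, with $|S|\le\kappa N^\sigma$, $|V_i|\le 2N/3$ and no edge between $V_1$ and $V_2$, and the graphs induced by $V_1$ and $V_2$ split in the same way. Planar graphs give members of $\mathcal C_{1/2}$ [10].

The class $\mathcal C_0$ consists of the functions of *bounded cutwidth*: the parameters can be ordered so that at most $\kappa$ clauses straddle any cut of the order.

A *schedule* is a sequence $(u_t,\beta_t)$ of parameters and inverse temperatures $\beta_t\in[0,\infty]$. The process starts from a uniformly random configuration. Step $t$ proposes a uniformly random bit as the value of $u_t$. If this would raise the cost by $h>0$, it is accepted when $U_t\le e^{-\beta_t h}$, where $U_t$ is uniform in $(0,1]$. Otherwise it is always accepted.

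The schedule may be random and may depend on $C$. It must be independent of the start, the proposals and the $U_t$. Zones with arbitrary time-dependent temperatures and Poisson clocks are a special case. (We propose a random bit so that a step at infinite temperature is not a deterministic negation.) A schedule has *equal clocks* if the $u_t$ are independent and uniform, as in SA.

Fix $0\le\delta<1$ and put $\Delta=n^\delta/2$. The process *succeeds* when it visits a configuration of cost at most $\min C+\Delta$. Thus $\delta=0$ means exact optimization.

Let $T_{\rm NA}$ be the least $t$ such that every $C\in\mathcal C_\sigma$ on $n$ parameters has a schedule that succeeds within $t$ steps with probability at least $1/2$. Define $T_{\rm SA}$ in the same way, using only schedules with equal clocks. Put
$$a=\min\Big\{1,\frac{1-\delta}{1-\sigma}\Big\},\qquad a'=1-(1-\sigma)\max\{\delta,\tfrac12\}.$$
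Implied constants may depend on $\kappa,\sigma,\delta$, and $n$ is large.

### 1.3. Results

**Theorem 1.1.** *Fix $0\le\sigma<1$ and $0\le\delta<1$.*

1. *$\log T_{\rm SA}=\Theta(n^a)$.*
2. *If $\delta\ge 1/(2-\sigma)$, then $\log T_{\rm NA}=\Theta(n^a)$.*
3. *If $\delta<1/(2-\sigma)$, then $a'<a$ and $\Omega(n^{1/(2-\sigma)})\le\log T_{\rm NA}\le O(n^{a'})$.*

Above the threshold, no arrangement of temperatures and clocks has a better worst-case exponent than one constant temperature. Below it, two temperatures already do. For exact optimization the theorem gives the following.

| class | $\log T_{\rm SA}$ | $\log T_{\rm NA}$ | log of time with stored costs |
|---|---|---|---|
| $\mathcal C_0$ | $\Theta(n)$ | $\Theta(\sqrt n)$ | $O(\log n)$ |
| $\mathcal C_{1/2}$ | $\Theta(n)$ | $\Omega(n^{2/3})$, $O(n^{3/4})$ | $O(\sqrt n)$ |

The bounds in part 3 match when $\sigma=0$. For $\sigma>0$ we locate the threshold but do not determine the exponent below it. Our hard instances for $\sigma>0$ have separator trees but are not planar.

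### 1.4. Earlier work

Sasaki [15] obtained lower bounds at a fixed temperature from the density of states. Chen, Mikulincer, Reichman and Wein [2] proved lower bounds for independent sets under varying temperatures, including $\exp(n^\eta)$ on trees for every $\eta<1/4$. Like us, they amplify hardness by taking disjoint copies. These results choose the updated parameter uniformly, so they do not apply to NA. Roch [14] studied unequal clocks at one temperature, and Mohseni et al. [12] used unequal temperatures experimentally. We know of no earlier exponential lower bound covering all update orders and temperatures together. That bound, Theorem 3.1, is our main contribution.

Skachkov and Dorn [16] showed that the Metropolis process finds a $(1-\varepsilon)$-approximation for hereditary induced-subgraph problems on minor-free graphs in $\exp(O(\varepsilon^{-2}))\,\mathrm{poly}(n)$ steps. Theorem 2.1 is the counterpart for our class. Its proof combines the canonical paths of [1] with the local stationarity argument of [11].

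The traces in Section 3 are a form of duality for particle systems [9], and we count their histories in the spirit of Toom [17]. The use of high-dimensional expanders as samplers comes from [3].

### 1.5. Organization of this paper

Section 2 gives the two upper bounds. Section 3 proves the lower bound for all schedules. Section 4 proves the bound for equal clocks and completes the proof of Theorem 1.1. Section 5 contains extensions.

## 2. Two annealing algorithms

**Theorem 2.1.** *For every $C\in\mathcal C_\sigma$, equal clocks and one constant temperature succeed in $e^{O(n^a)}$ steps with probability at least $1/2$.*

**Theorem 2.2.** *For every $C\in\mathcal C_\sigma$, a schedule with two temperatures, depending only on $G_C$ and $\delta$, succeeds in $e^{O(n^{a'})}$ steps with probability at least $1/2$.*

Both proofs use the following standard decomposition.

**Lemma 2.1** (cf. [1, 10]). *For $r\ge\kappa$ there is a set $S$ of $O(nr^{\sigma-1})$ parameters whose complement splits into pieces of at most $r$ parameters, with no clause meeting two pieces. Fix the values outside a piece, and update each of its parameters at rate 1 and inverse temperature $\beta\ge1$. This chain has spectral gap at least $r^{-1}e^{-O(\beta r^\sigma)}$.*

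**Proof.** If $\sigma=0$, cut the order after every $r$ parameters, and let $S$ contain the parameters of the clauses straddling these cuts.

If $\sigma>0$, descend the separator tree until the subgraphs have at most $r$ nodes. Let $S$ contain the parameters in or adjacent to the separators passed. The subgraphs with size in $(2x/3,x]$ are disjoint, so their separators have $O(nx^{\sigma-1})$ nodes in all. Summing over the scales $x\ge r$ bounds $|S|$. Order each remaining subgraph recursively, listing the two parts and then the separator. An edge crossing a cut meets a separator or the leaf on one root-to-leaf path, so $O(r^\sigma)$ clauses straddle any cut.

In both cases, route a configuration $x$ of a piece to $y$ by changing parameters in order. If the route passes through $z$, put $w=x\oplus y\oplus z$. Then $z$, $w$ and the current position determine $(x,y)$, and
$$C(z)+C(w)=C(x)+C(y)+O(r^\sigma).$$
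Routes have length at most $r$ and all transition rates are at least $e^{-O(\beta)}$. The canonical path bound gives the gap. □

We also use the fact that a Gibbs distribution on $k$ bits has mean cost at most $(k\ln2)/\beta$ above the minimum.

**Proof of Theorem 2.1.** If $a=1$, the random walk with $\beta=0$ suffices. Otherwise take $\beta=16n/\Delta$ and $r=\lceil c_1n^a\rceil$, with $c_1$ so large that changing the values on $S$ changes the cost by at most $\Delta/8$. Let $g_P(x)$ be the gain from optimizing the piece $P$ with everything else fixed. Then
$$C(x)-\min C\le\sum_P g_P(x)+\Delta/8. \tag{1}$$

Run the chain in continuous time. Let $f_t$ be the density of its law with respect to the Gibbs distribution, and let $\mathcal E$ be its Dirichlet form. The relative entropy starts at $O(\beta n)$ and decreases at rate $\mathcal E(f_t,\ln f_t)\ge4\mathcal E(\sqrt{f_t},\sqrt{f_t})$. So for any $t_0$, some $f=f_t$ with $t\le t_0$ has $\mathcal E(\sqrt f,\sqrt f)=O(\beta n/t_0)$.

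Let $E_P$ denote Gibbs expectation given the values outside $P$. By Cauchy–Schwarz and Lemma 2.1,
$$\|f-E_Pf\|_1\le4\|\sqrt f-E_P\sqrt f\|_2\le e^{O(n^a)}/\sqrt{t_0}.$$
A suitable $t_0=e^{O(n^a)}$ makes this at most $n^{-2}$. Under the density $E_Pf$, the mean of $g_P$ is at most $|P|\ln2/\beta$. Hence the mean of (1) under $f$ is at most $\Delta/4$.

By Markov's inequality, the process has succeeded by time $t_0$ with probability at least $3/4$. It has made at most $4nt_0$ steps with probability at least $3/4$. □

**Proof of Theorem 2.2.** Take $r=\lceil n^{\max\{\delta,1/2\}}\rceil$ and $\beta=16n/r$. Both $|S|$ and $\beta r^\sigma$ are $O(n^{a'})$. The algorithm follows.

```
repeat
  step1: update each parameter of S once, at infinite temperature;
  step2: with the clocks of S stopped, update the other parameters
         at rate 1 and inverse temperature β, for time exp(O(n^a'))
```

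After step1, the values on $S$ agree with a fixed optimum with probability $2^{-|S|}$, whatever happened earlier. Suppose they do. By Lemma 2.1, step2 ends within total variation distance $1/4$ of the conditional Gibbs distribution.

That distribution succeeds with probability at least $3/4$. For $\delta\ge1/2$, its mean excess cost is at most $n\ln2/\beta\le\Delta/4$. For $\delta<1/2$, all pieces are optimal except with probability $n2^re^{-\beta}\le1/4$. So $O(2^{|S|})$ rounds suffice. □

## 3. A lower bound for every schedule

**Theorem 3.1.** *Let $1/(2-\sigma)\le\delta<1$. There are $c>0$ and, for every large $n$, a function $C\in\mathcal C_\sigma$ on which every schedule succeeds within $\exp(cn^a)$ steps with probability at most $\exp(-cn^\delta)$.*

The steps of a general schedule share no stationary distribution, so a bottleneck argument is unavailable. We instead run several coupled copies of the process and show that two of them are almost never both near the optimum. Since all copies have the same law, each is unlikely to be near it.

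By conditioning, we may assume throughout this section that the schedule is deterministic.

### 3.1. Combs

A *comb* is a rooted tree with *spine* $y_1,\dots,y_\ell$ and *teeth* $z_1,\dots,z_\ell$. The children of $y_i$ are $z_i$ and, if $i<\ell$, $y_{i+1}$. The root $y_1$ is the *head*. A set of nodes is *closed* if it contains the children of all its members.

Take one comb for each $v$ in a set $V$, and one parameter for each node. Let $Y\subseteq V$ index the heads with value 1. A *gadget* is a cost function
$$J\sum_u\ \sum_{w\text{ child of }u}x_u(1-x_w)\;+\;F(Y),$$
where $\Lambda_v(Y)=F(Y\setminus\{v\})-F(Y\cup\{v\})$ satisfies $|\Lambda_v|\le J/2$.

Let $L_u$ be the cost with $x_u=0$ minus the cost with $x_u=1$. If $k_u$ children of $u$ have value 0, then
$$L_u=\begin{cases}Jx_{\mathrm{parent}(u)}-Jk_u&\text{if $u$ is not a head,}\\ \Lambda_v(Y)-Jk_u&\text{if $u$ is the head of comb $v$.}\end{cases}\tag{2}$$

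Given $A\subseteq V$, run two copies of the process with the same $U_t$. On the combs in $A$, give them equal initial values and proposals. On the other combs, called *opposed*, give them complementary initial values and proposals.

A node is *shared* if it has value 1 in both copies. For an opposed comb $v$, let $D_t=D_t(v)$ be the smallest closed set containing its shared nodes at time $t$. Thus $D_0=\emptyset$. Call $v$ *supported* if $\Lambda_v>0$ in both copies.

**Lemma 3.1.** *There are independent fair bits $\xi_1,\xi_2,\dots$ such that the following hold whenever step $t$ updates a node $u$ of an opposed comb $v$.*

*(a) $D_t\subseteq D_{t-1}\cup\{u\}$.*

*(b) If $u\in D_t$ and $\xi_t=0$, then either the parent of $u$ is in $D_{t-1}$, or $u$ is the head and $v$ is supported at time $t-1$.*

**Proof.** (a) Only the case $u\in D_t\setminus D_{t-1}$ needs an argument. Then $u$ has just become shared, and its parent, if any, is not shared. The copy with proposal 0 held 1 and rejected. The other copy held 0 and accepted.

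Write $L,L'$ for their values of $L_u$. As they used the same $U_t$, we have $\max\{0,-L'\}<L$, so $L+L'>0$. By (2), $L+L'\le J-J(k_u+k'_u)$. Hence $k_u=k_u'=0$, and all children of $u$ were already shared.

(b) Before step $t$, designate a copy with $L_u\le0$ if there is one, and the first copy otherwise. Let $\xi_t$ be the proposal of the designated copy. This is a fair bit independent of the past.

Suppose $u\in D_t$ and $\xi_t=0$. If a proper ancestor of $u$ is shared, the parent is in $D_{t-1}$. Otherwise $u$ itself is shared, so the designated copy rejected the proposal 0. Then $L_u>0$ in both copies, and (2) gives the claim. □

### 3.2. Traces

A *trace* in an opposed comb starts from a closed set $I_s$ at a time $s$ and runs backward in time. We put $I_{t-1}=I_t$, unless step $t$ updates a node $u\in I_t$ that has no parent in $I_t$. In that case:

- if $\xi_t=1$, then $I_{t-1}=I_t\setminus\{u\}$;
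- if $\xi_t=0$ and $u$ is not the head, then $I_{t-1}$ is $I_t$ together with the parent of $u$ and all its descendants;
- if $\xi_t=0$ and $u$ is the head, the trace *exits* at time $t-1$.

Let $W(I)$ be the number of closed sets containing $I$, and give an exited trace the value $W=0$. A closed set is determined by its teeth and a final segment of the spine. So if $I$ omits $j$ teeth, then
$$2^j\le W(I)\le(\ell+1)2^j.\tag{3}$$

**Lemma 3.2.** *(a) If $I_s\subseteq D_s$, then $I_t\subseteq D_t$ while the trace runs, and the comb is supported at the time of an exit.*

*(b) For fixed $s$ and $I_s$, the value $W(I_t)$ is a martingale as $t$ decreases.*

**Proof.** Part (a) follows from Lemma 3.1 by induction, since $D_{t-1}$ is closed.

For (b), let $u\in I$ have its parent $p$ outside $I$. Adding $u$ is a bijection from the closed sets that contain $I\setminus\{u\}$ but not $u$ to those that contain $I$ but not $p$. So the increase in $W$ when $\xi_t=1$ equals the decrease when $\xi_t=0$. If $u$ is the head, $W$ moves from 1 to either 2 or 0. □

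### 3.3. Bounded cutwidth

**Proof of Theorem 3.1 for $\sigma=0$.** Take a gadget with one comb, $J=2$ and $F=1-x_{y_1}$. Let the comb be opposed.

Suppose the head is first shared at time $s$. By Lemma 3.1(a), $D_{s-1}$ consists of all nodes but the head. The trace started from this set at time $s-1$ has $W=2$. It stays inside $D_t$, so it cannot exit, and it must be empty at time 0. There $W\ge2^\ell$. By Lemma 3.2(b), this has probability at most $2^{1-\ell}$.

So the head is shared at time $t$ with probability at most $t2^{1-\ell}$. The two copies have the same law, and therefore
$$\Pr[x_{y_1}=1\text{ at time }t]\le\tfrac12+t2^{-\ell}.$$

Take $N=\lceil2n^\delta\rceil$ disjoint gadgets with $\ell=\lfloor n/2N\rfloor=\Theta(n^a)$. Here and below, leftover parameters occur in no clause. The cutwidth is bounded and the minimum cost is 0. Success requires at least $3N/4$ heads with value 1.

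The gadgets evolve independently. For $t\le2^\ell/10$, Hoeffding's inequality bounds the probability of success at time $t$ by $e^{-0.045N}$. Since $a\le\delta$, a union bound over $t\le\exp(cn^a)$ finishes the proof. □

### 3.4. Larger separators

We now need a gadget with $m$ combs whose success probability is $2^{-\Omega(m)}$ for $2^{\Omega(\ell m)}$ steps. We choose $F$ so that a comb can be supported only when most neighbouring heads are shared.

**Lemma 3.3.** *There are constants $K,d$ and an unbounded sequence of integers $m$, with bounded consecutive ratios, for which the following holds. There is a family of $K$-subsets ("faces") of an $m$-set $V$, with every $v$ in exactly $d$ faces. For every $Y\subseteq V$, the variable $|f\cap Y|/K$ has variance at most $10^{-6}$, both when $f$ is a uniform face and when $f$ is uniform among the faces containing any given $v$.*

**Proof.** We use the complexes of Kaufman and Oppenheim [7]; see [6, Section 4 and Theorem 5.7]. For a prime $p>(K-2)^2$ and large $s$, their top faces have $K$ vertices and correspond to the elements of $SL_K(\mathbb F_p[t]/(t^s))$. Every vertex lies in the same number of top faces, and this number does not depend on $s$. The weighted 1-skeleton and those of all vertex links have second eigenvalue at most $\lambda=1/(\sqrt p-K+2)$.

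Increasing $s$ by one multiplies $m$ by $p^{K^2-1}$. Expanding the square shows that both variances are at most $(1/(K-1)+\lambda)/4$. Take $K=10^6$ and $p$ large. □

Call two vertices *neighbours* if they lie in a common face. Let $p_v(Y)$ be the mean of $|f\cap Y|/K$ over the faces containing $v$. Then $p_v$ is a probability measure on $v$ and its neighbours. Define
$$F(Y)=\sum_f\psi(|f\cap Y|),\qquad\psi(j)=j-40\max\{0,\,j-0.95K\}.$$
Then $|\Lambda_v|\le39d$, and we take $J=78d$. Since $\min\psi=\psi(K)=-K$, the all-ones configuration is optimal, with cost $-dm$. Call a configuration *good* if $|Y|>0.9m$.

**Lemma 3.4.** *(a) A configuration that is not good has cost at least $m/2$ above the optimum.*

*(b) If $v$ is supported, and $T$ contains $v$ and all its neighbours with shared heads, then $p_v(T)>0.8$.*

*(c) If $|T|\le0.7m$, then at most $m/10^4$ vertices have $p_v(T)>0.8$.*

**Proof.** (a) By Chebyshev's inequality, at most a fraction $4\cdot10^{-4}$ of the faces have $|f\cap Y|>0.95K$. The other faces have $\psi\ge0$.

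(b) A face containing $v$ contributes $39$ to $\Lambda_v(Y)$ if $|f\cap(Y\cup\{v\})|>0.95K$, and $-1$ otherwise. So $\Lambda_v>0$ requires more than $1/40$ of these faces to be of the first kind. By Chebyshev's inequality this forces $p_v(Y\cup\{v\})>0.9$. Apply this to both copies and intersect the two sets.

(c) For uniform $v$, the variable $p_v(T)$ is a conditional expectation of $|f\cap T|/K$ for a uniform face $f$. It has mean $|T|/m$ and variance at most $10^{-6}$. Apply Chebyshev's inequality again. □

Let $\ell$ be a large multiple of 10, and put $b=\lfloor m/100\rfloor$. Call an opposed comb *heavy* at time $t$ if $D_t$ contains at least $0.9\ell$ teeth.

**Lemma 3.5.** *If $|A|\le0.6m$, the probability that $b$ combs are simultaneously heavy at some time up to $t$ is at most $t\,2^{-\ell b/10}$.*

**Proof.** A *script* consists of:

- a time $\tau\le t$;
- a set of $b$ opposed combs, called *primary*, with $0.9\ell$ teeth selected in each;
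- for every $v\in V$, a set $\Gamma_v$ of its neighbours.

Since $\binom{\ell}{\ell/10}\le2^{0.47\ell}$, there are at most $t\,2^{(dK+1)m+0.47\ell b}$ scripts.

A script and the bits $\xi$ determine the following run, backward from time $\tau$. Start a trace from the selected teeth of each primary comb. When the trace in a comb $v$ exits, start a *secondary* trace at that time in every opposed comb of $\Gamma_v$ that has not yet had a trace. A secondary trace starts from the whole comb.

A primary trace *leaks* when its set becomes empty. A secondary trace leaks when its set omits more than $\ell/10$ teeth. A trace *ends* when it exits or leaks. Stop the run when $8b$ traces have ended, when none is running, or at time 0.

*Some script has many leaks.* Suppose the event of the lemma occurs, and let $\tau$ be its first time. A step affects one comb, so at most $b$ combs are heavy at each time up to $\tau$. Let the primary combs be those heavy at time $\tau$, and select their teeth from $D_\tau$. As the run proceeds, whenever the trace in $v$ exits, take $\Gamma_v$ to be the set of neighbours whose heads are shared at that time. Choose the other $\Gamma_v$ arbitrarily.

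By Lemma 3.2(a), every running trace stays inside its $D_t$. Hence no trace is running at time 0, and every running secondary trace lies in a heavy comb. So at most $8b+b+b$ traces are ever started: the ended ones, the running primary ones and the running secondary ones.

Let $T$ consist of $A$ and all combs in which a trace was started. Then $|T|\le0.7m$. If the trace in $v$ exits, then $v$ is supported, and $p_v(T)>0.8$ by Lemma 3.4(b). By Lemma 3.4(c), at most $m/10^4\le b/10$ traces exit.

If all traces have ended, then at least $0.9b$ primary traces have leaked. Otherwise $8b$ traces have ended, and at least $6b$ secondary traces have leaked.

*A fixed script rarely has many leaks.* Fix a script and a set $Q$ of combs. Consider the product of the values $W$ over $Q$, where a factor equals 1 before its trace starts and is held constant after it stops. A secondary trace starts with $W=1$, and each step changes at most one factor. So the product is a nonnegative martingale in reversed time.

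By (3), the probability that all combs of $Q$ leak is at most $2^{-\ell|Q|/10}$ if they are secondary. If they are primary, it is at most $((\ell+1)2^{-0.9\ell})^{|Q|}\le2^{-0.8\ell|Q|}$. Summing over $Q$, the script has many leaks with probability at most $2^{m+1-0.6\ell b}$.

Summing over scripts gives at most $t\,2^{(dK+2)m+1-0.13\ell b}$. This is at most $t\,2^{-\ell b/10}$ for large $\ell$. □

**Lemma 3.6.** *At any time $t\le2^{\ell b/20}$, the configuration is good with probability at most $2^{1-m/50}$.*

**Proof.** By the Gilbert–Varshamov bound, there are $M=\lceil2^{m/50}\rceil$ words in $\{0,1\}^V$ at pairwise distance at least $0.4m$. Run one copy of the process for each word. All copies use the same random variables, except that each complements the initial values and proposals on the combs where its word is 1. Every copy has the law of the original process. Every pair is coupled as in Section 3.1, with $|A|\le0.6m$.

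If two copies are both good, they share more than $0.8m$ heads. More than $0.2m$ of these are in opposed combs, and those combs are heavy. By Lemma 3.5, this has probability at most $2^{-\ell b/20}$.

If each copy is good with probability $\pi$, Bonferroni's inequality gives $M\pi-M^22^{-\ell b/20}\le1$. So $\pi\le2/M$ for large $\ell$. □

**Proof of Theorem 3.1 for $\sigma>0$.** Choose $\ell$ between $n^{1-\delta}/20$ and $n^{1-\delta}/10$. Choose $m=\Theta(n^{\sigma a})$ from Lemma 3.3, with $m\le n^{\sigma a}$. Then $\ell m=\Theta(n^a)$ and $m\le20(\ell m)^\sigma$. Take $N=\lfloor n/(2\ell m)\rfloor$ disjoint gadgets, so that $Nm\ge5\Delta$.

Deleting the $m$ heads of a gadget leaves a forest, and forests have one-node separators. A graph whose components each have at most two thirds of the nodes can be split with an empty separator. Hence the sum of the gadgets is in $\mathcal C_\sigma$.

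By Lemma 3.4(a), success requires at least half of the gadgets to be good. The gadgets are independent. At any time $t\le2^{\ell b/20}$, Lemma 3.6 bounds the probability of this by
$$2^N2^{(1-m/50)N/2}=e^{-\Omega(n^\delta)}.$$
Since $\ell b=\Theta(n^a)$ and $a\le\delta$, a union bound over $t\le\exp(cn^a)$ finishes the proof. □

## 4. A lower bound for equal clocks

It remains to show that SA cannot match Theorem 2.2 below the threshold.

**Theorem 4.1.** *Let $0\le\sigma<1$ and $0\le\delta<1$. There are $c>0$ and, for every large $n$, a function $C\in\mathcal C_\sigma$ on which equal clocks succeed within $\exp(cn^a)$ steps with probability $o(1)$. This holds even if $\beta_t$ may depend on $u_t$ and on the history of the process.*

### 4.1. The gadget

Fix a multiple $d$ of 4 such that, for all large $m$, some $d$-regular graph on $m$ vertices has second eigenvalue at most $d/50$ [5]. Call its vertices *centres*. Replace each of its $M=dm/2$ edges by a *wire*, a path with interior nodes $1,\dots,\ell$.

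Give every node $u$ a block of $2q$ parameters, where $q$ is a large constant. Let $P_u$ be their product, and call $u$ *full* if $P_u=1$. The cost is
$$\sum_{u\text{ interior}}P_u+\frac d4\sum_{u\text{ centre}}P_u-\sum_{\text{edges }uw}P_uP_w .$$
The all-ones configuration costs $-M/2$. A wire and its $\ell+1$ edges contribute at least $-1$. They contribute at least 0 if some interior node is not full: charge each edge to its endpoint nearer that node.

Give each parameter a Poisson clock of rate 1.

**Lemma 4.1.** *Let $\ell\to\infty$, with $M$ bounded by a polynomial in $\ell$. With probability $1-o(1)$, the cost stays at least $0.49M$ above the optimum up to time $e^{c\ell M}$, whatever temperatures are used.*

The proof uses a percolation estimate. A *path* is a sequence of open sites $(i_s,s)\in\mathbb Z^2$, with consecutive $s$ and $|i_{s+1}-i_s|\le1$.

**Lemma 4.2** (after [4]). *Let sites be open independently with probability $1-p$, where $p\le1/54$. Let $g:\mathbb Z\to\mathbb R$ satisfy $|g(s+1)-g(s)|\le1/2$. Almost surely there is a doubly infinite path with $i_s>g(s)$, and it can be chosen so that $\Pr[i_s>g(s)+h]\le8(27p)^h$ for all $s$ and all integers $h\ge1$.*

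**Proof.** Call a site *blocked* if it can be reached from $\{i\le g(s)\}$ by up moves $(i,s)\to(i+1,s)$ onto sites that are not open, and by down moves $(i,s)\to(i-1,s\pm1)$.

A self-avoiding route to height more than $j-1\ge0$ above $g$ has $k\ge j$ up moves and fewer than $2k$ down moves. At most $2\cdot27^k$ such routes end at a given site, and each is available with probability $p^k$. So that site is blocked with probability at most $4(27p)^j$.

Let $i_s$ be one more than the largest $i$ with $(i,s)$ blocked. These sites form a path, and summing over $j\ge h$ gives the bound. □

### 4.2. Survival of the zeros

**Proof of Lemma 4.1.** Divide time into unit slots. In each block, assign $q$ parameters to the even slots and $q$ to the odd slots. Call the site $(u,s)$ *open* if some parameter of $u$ assigned to slot $s$ receives a proposal 0 in slot $s$, and no proposal 1 in slots $s$ and $s+1$. These events are independent, and each fails with probability $p\le(6/7)^q$.

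Call $(u,s)$ *infected* if $u$ is not full at any time in slot $s+1$. An open site $(u,s)$ is infected in each of the following cases, because no proposal 0 at $u$ in slot $s$ can then raise the cost:

- $(u,s-1)$ is infected;
- $u$ is interior, and $(w,s-1)$ is infected for a neighbour $w$;
- $u$ is a centre, and $(w,s-1)$ is infected for at least $3d/4$ neighbours $w$.

In particular, infection passes along paths in a wire. It also passes from one path to another when they meet or change order, since a site of the first is then within distance one of the next site of the second.

Let *epoch* $k$ consist of the slots strictly between $5\ell k$ and $5\ell(k+1)$. A wire is *alive* in epoch $k$ if it contains an infected path through the whole epoch. It *fails* in epoch $k$ unless it contains all of the following:

- a path from node 1 to node $\ell$ within the epoch;
- a path from node $\ell$ to node 1 within the epoch;
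- a path through epochs $k$ and $k+1$.

Apply Lemma 4.2, after extending the wire by independent sites, with $g=0$ and with $g$ moving between $-\ell$ and $\ell$ at slope $\pm1/2$. It shows that failure has probability $e^{-\Omega(\ell)}$.

Let $\Phi_k$ be the set of wires that fail in epoch $k$. Let $B_k$ consist of $\Phi_k$ and the wires not alive in epoch $k$.

In a wire outside $B_k$, every path through epoch $k$ is infected at its last site. This is clear if it meets or crosses the infected path. Otherwise, one of the two end-to-end paths reaches the infected path first and then reaches it. Such a wire is therefore alive in epoch $k+1$, and
$$B_{k+1}\subseteq B_k\cup\Phi_{k+1}.\tag{4}$$

Call a centre $u$ *ready* in epoch $k$ if $(u,5\ell(k+1))$ is open, and each wire at $u$ has both a path through epoch $k$ ending next to $u$ and a path through epoch $k+1$ starting next to $u$. By Lemma 4.2 with $g=0$, a centre is not ready with probability $O(dp)+o(1)$. This is at most $1/1600$ for large $q$.

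Call an epoch *clean* if at most $m/800$ centres are not ready. Each epoch is clean with probability at least $1/2$, and these events are independent for even $k$.

Suppose epoch $k$ is clean and $|B_k|\le M/100$. If a ready centre meets at most $d/4$ wires of $B_k$, it becomes infected, and all its wires are alive in epoch $k+1$. At most $m/25$ centres meet more than $d/4$ wires of $B_k$. By the expander mixing lemma, at most $(M/25)(1/25+1/50)\le M/400$ wires join two such centres. At most $M/400$ wires meet a centre that is not ready. Hence
$$|B_{k+1}\setminus\Phi_{k+1}|\le M/200.\tag{5}$$

Now take any window of $\ell M$ consecutive epochs. It has no clean epoch with probability at most $2^{-\lfloor\ell M/2\rfloor}$. Each wire fails somewhere in it with probability $e^{-\Omega(\ell)}$, independently of the other wires. So more than $M/200$ wires fail in it with probability $e^{-\Omega(\ell M)}$. With probability $1-o(1)$, neither event occurs for any window up to time $e^{c\ell M}$.

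Finally, precede the actual run by slots $0,\dots,5\ell-1$ at infinite temperature. This preserves the uniform start and makes every open site of epoch 0 infected, so $B_0\subseteq\Phi_0$. Induction using (4), and (5) at the most recent clean epoch, gives $|B_k|\le M/100$ throughout.

At every time, then, all but $M/100$ wires have an interior node that is not full. The cost is therefore at least $-M/100$. □

**Proof of Theorem 4.1.** We may assume $\delta\ge\sigma$, since $a=1$ for all $\delta\le\sigma$ and a smaller error is harder to reach. Take $M=\Theta(n^{\sigma a})$ and $\ell=\lfloor c_2n^{1-\delta}\rfloor$. For small $c_2$, the $n$ parameters accommodate $N\ge1$ disjoint gadgets with $NM\ge5\Delta$.

For $\sigma>0$, the blocks of the centres separate a gadget into wires, which have separators of constant size. For $\sigma=0$, $M$ is constant, and listing the wires one after another gives bounded cutwidth. So the sum is in $\mathcal C_\sigma$.

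By Markov's inequality, with probability $1-o(1)$ at least half of the gadgets satisfy the conclusion of Lemma 4.1. The excess cost then stays above $\Delta$ for time $e^{\Omega(n^a)}$. With probability $1-o(1)$, at least that many steps occur in this time. □

**Proof of Theorem 1.1.** Part 1 follows from Theorems 2.1 and 4.1, and part 2 from Theorems 2.1 and 3.1. In part 3, the upper bound is Theorem 2.2. The lower bound is Theorem 3.1 applied with $\delta=1/(2-\sigma)$.

It remains to check $a'<a$. Clearly $a'<1$. If $\sigma=0$, then $a'=1/2<1-\delta$. If $\sigma>0$, then $a'\le1-(1-\sigma)\delta$, and this is less than $(1-\delta)/(1-\sigma)$ exactly when $\delta<1/(2-\sigma)$. □

## 5. Extensions and conclusions

Theorem 3.1 survives two changes to the model.

*Case 1: heat-bath updates.* Let a step set $x_u=1$ when $U_t<1/(1+e^{-\beta_tL_u})$. On opposed combs, give the second copy $1-U_t$. A node can be shared after its update only if $L+L'>0$. Put $\xi_t=1$ when the uniform variable of the designated copy is below $1/2$. Lemma 3.1 then holds as before, and the rest of Section 3 is unchanged.

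*Case 2: limited feedback.* Allow the controller to ask $k$ yes-or-no questions about the current configuration, at times of its choice, and to adapt the schedule to the answers.

**Corollary 5.1.** *For $0\le\sigma<1$ there is $c>0$ such that, on some $C\in\mathcal C_\sigma$, visiting an optimum within $\exp(cn^{1/(2-\sigma)})$ steps with probability $1/2$ requires $k=\Omega(n^{1/(2-\sigma)})$.*

**Proof.** Fix the controller's own random choices. Each of the $2^k$ strings of answers determines a preset schedule. If the controller succeeds, then one of these schedules succeeds with the same start, proposals and $U_t$. Apply Theorem 3.1 with $\delta=1/(2-\sigma)$ and a union bound. □

Different temperatures and clocks are thus a provable improvement on SA, but in the worst case they improve the exponent only for additive error below $n^{1/(2-\sigma)}$. Since $1/(2-\sigma)>\sigma$, they never reach time $2^{O(n^\sigma)}$ on $\mathcal C_\sigma$ without feedback.

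Two questions remain open. The first is the exponent for exact optimization when $\sigma>0$, which lies between $1/(2-\sigma)$ and $(1+\sigma)/2$. The second concerns planar cost functions. The gadget of Section 3.4 contains an expander, so it lies outside the subgraph-closed separable classes. For exact optimization of planar cost functions, our results give only $2^{\Omega(\sqrt n)}$, from the combs, and $2^{O(n^{3/4})}$.
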